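# Adam Breaks the Rotation-Invariance Barrier for Fully Connected Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent on a network with a fully connected input layer needs $\Omega(d)$ examples to learn even one of $d$ input coordinates. The proof uses rotation invariance, so it does not cover Adam, and the available evidence suggested that Adam does no better. We show that the lower bound is false for Adam. On a two-layer fully connected linear network of width $O(\log d)$, Adam learns any $k$-sparse linear target with error $O(k\log d/n)$ in polynomially many steps, without regularization. We also identify a part of the barrier that survives. After one pass over $n$ Gaussian examples, each input neuron has squared correlation $\tilde O(n/d)$ with any fixed direction, for every architecture, loss and batch size. Both results come from writing Adam's update as a sign times a bounded magnitude. The magnitudes of different neurons combine linearly into a threshold function, while the signs spread each single neuron over all coordinates.

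## 1 Introduction

Adam (Kingma and Ba, 2015) updates a parameter vector by

$$
\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t,\\
v_t&=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\\
w_t&=w_{t-1}-\gamma_t\frac{m_t}{\sqrt{v_t}+\epsilon},
\end{aligned}\tag{1}
$$

where $g_t$ is the gradient on the current batch, $m_0=v_0=0$, and all operations are coordinatewise.

Because it works coordinatewise, Adam falls outside one of the most general lower bounds for neural networks. Suppose that a fully connected input layer starts from zero or from Gaussian weights and is trained by gradient descent. Rotating all inputs then leaves the distribution of the predictions unchanged, whatever the upper layers are. A sparse target is therefore as hard as a dense one.

Ng (2004) used this observation to prove an $\Omega(d)$ sample complexity for learning one coordinate. Warmuth et al. (2021) proved regression versions for arbitrary upper layers. Li et al. (2021) obtained $\Omega(d^2)$ for a quadratic target that is easy for convolutional networks. Warmuth et al. (2025) and Ghosh et al. (2026) showed that, with noisy labels, the disadvantage persists beyond $d$ examples. These results leave a basic question open:

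> Does a network with a fully connected input layer still need $\Omega(d)$ examples for a sparse target when it is trained with Adam?

Symmetry alone cannot answer it. Li et al. (2021) proved a lower bound for Adam from permutation symmetry, but on a different task. A single coordinate has only $2d$ images under signed permutations, and they can be distinguished with $O(\log d)$ examples. On the other hand, Warmuth et al. (2025) observed that the trajectories of AdaGrad and Adam bend away from sparse solutions. To our knowledge, neither a linear lower bound nor a sublinear upper bound was known for Adam on this problem.

**Table 1.** Examples needed for a small constant error with a fully connected input layer.

| Reference | Optimizer | Network | Target | Examples |
|---|---|---|---|---|
| Ng (2004); Warmuth et al. (2021) | gradient descent | any | one coordinate | $\Omega(d)$ |
| Li et al. (2021) | gradient descent | any | quadratic threshold | $\Omega(d^2)$ |
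| **Corollary 3.2** | Adam | two linear layers | $k$-sparse linear | $O(k\log d)$ |
| **Corollary 3.4** | one-pass Adam | one neuron | one coordinate | $\tilde\Omega(d)$ |
| **Proposition 3.5** | one Adam step | width $2d$, designed read-out | quadratic threshold | $O(d)$ |

We answer the question using the sign-like perspective of Peng et al. (2025). To prove convergence rates, they write the update direction as $u_t\circ\mathrm{Sign}(m_t)$, treat $u_t=|m_t|/(\sqrt{v_t}+\epsilon)$ as one random variable, and bound it by a constant. We use this factorization to study what Adam can learn. Our contributions are as follows.

- We prove that Adam learns sparse linear targets on a fully connected network from exponentially fewer examples than gradient descent. Width two already gives a polynomial improvement.
- We prove that, in one pass, every individual neuron still obeys the rotation-invariant bound up to logarithmic factors.
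- We show that one Adam step on one example makes the coordinate axes recoverable from the hidden layer. Hence the $\Omega(d^2)$ bound for arbitrary read-outs also fails for Adam.

## 2 Preliminary

### 2.1 Notation

We write $w^{(j)}$ for a coordinate, $\circ$ for the entrywise product, $\|\cdot\|$ for the Euclidean or operator norm, and $\sigma_{\min}$ for the smallest singular value. Throughout, $\epsilon>0$, $\beta_1\ge0$ and $\beta_1^2<\beta_2<1$. The default values of Adam satisfy these inequalities. Set

$$
R=\frac{1-\beta_1}{\sqrt{(1-\beta_2)(1-\beta_1^2/\beta_2)}}\ge1 .
$$

Positive constants $c,C$ depend only on $\beta_1,\beta_2$ and may change between occurrences. A polynomial is *multi-affine* if it has degree at most one in each variable.

### 2.2 Details of Adam

As in Peng et al. (2025), we study (1) without bias correction. Our upper bound uses the network $f(x)=a^\top Wx$, where $W\in\mathbb R^{M\times d}$ and $a\in\mathbb R^M$. Its loss on a batch $(X,y)$ of size $n$ is $\|XW^\top a-y\|^2/(2n)$.

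**Algorithm 1. Adam on two batches**

1. Input: independent batches $(X,y)$ and $(X',y')$ of size $n$, and initial weights $(W_0,a_0)$.
2. Apply one step of (1) to $(W,a)$ on $(X,y)$, with learning rate $\gamma_1$.
3. Apply steps $2,\dots,T$ of (1) to $(W,a)$ on $(X',y')$, with learning rate $\gamma$.
4. Output $\hat f(x)=a_T^\top W_Tx$.

Both layers are trained at every step with the same learning rate, and the moments are never reset.

### 2.3 Assumptions and Conditions

**Assumption A** [Gaussian Inputs]. *The inputs are independent $N(0,I_d)$ vectors.*

**Assumption B** [Sparse Target]. *Each label is $\langle\theta,x\rangle$ plus independent $N(0,\sigma^2)$ noise, where $\sigma\le1$, $\|\theta\|=1$, and $\theta$ has at most $k$ nonzero entries.*

**Assumption C** [Rotation-Invariant Initialization]. *The initial input-layer weights are independent $N(0,s^2)$ variables, independent of the data. We allow $s=0$.*

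Define $\mathrm{Risk}(f)=\mathbb E_x(f(x)-\langle\theta,x\rangle)^2$. The zero predictor has risk one. The following form of the known barrier is our baseline (cf. Warmuth et al., 2021).

**Proposition 2.1.** *Under Assumptions A and B, a rotation-invariant learner with $n\le d$ examples has expected risk at least $1-n/d$.*

Our lower bound concerns one input neuron of an arbitrary network. Let $X_t$ hold the inputs of batch $t$. Let $\delta_t$ be the derivative of the batch loss with respect to the neuron's pre-activations. The neuron's gradient is then

$$g_t=X_t^\top\delta_t.\tag{2}$$

The next three conditions are used only for the lower bound.

**Condition 1.** *The $T$ batches are disjoint, have prescribed sizes, and contain $n$ examples in total.*

**Condition 2.** *The learning rates are positive and deterministic, and $\gamma_t/t$ is nonincreasing.*

**Condition 3.** *$\|\delta_t\|\le D$ for all $t$.*

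Condition 2 covers every nonincreasing schedule, with or without linear warm-up. The number $D$ will enter only through a logarithm.

## 3 Main Result

Let $G=X^\top y/n$ be the vector of empirical correlations on the first batch of Algorithm 1. Define

$$
\tau_i=\frac{\epsilon}{\sqrt{1-\beta_2}\,|a_0^{(i)}|},\qquad
u_i=\frac{|G|}{|G|+\tau_i}\in[0,1]^d,\qquad
\eta=\frac{(1-\beta_1)\gamma_1}{\sqrt{1-\beta_2}}.
$$

At $W_0=0$, the gradient is $-a_0G^\top$ in $W$ and zero in $a$. The first step therefore leaves $a$ unchanged and gives

$$
W_1=\eta\Phi,\qquad \text{row $i$ of }\Phi=\mathrm{Sign}(a_0^{(i)})\,\mathrm{Sign}(G)\circ u_i.\tag{3}
$$

Let $\mathcal P$ be the set of multi-affine polynomials in $M$ variables with zero constant term, applied coordinatewise. We begin with a general guarantee.

**Theorem 3.1.** *Suppose that Assumptions A–C hold and $M\le\min(n/4,d-k)$. Let $a_0$ be independent of the data, with almost surely distinct and nonzero absolute entries. There are $\gamma_1,\gamma,T$ and $s_0>0$, depending on neither $\theta$ nor the data, such that for every $s\in[0,s_0]$, Algorithm 1 satisfies*

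$$
\mathrm{Risk}(\hat f)\le2\min_{P\in\mathcal P}\big\|\mathrm{Sign}(G)\circ P(u_1,\dots,u_M)-\theta\big\|^2+\frac{CM}{n}
$$

*with probability at least $0.95$.*

To apply it, put $\ell=\lceil8\log d\rceil$ and $\lambda=C_0\sqrt{\log d/n}$, where $C_0\ge1$ is a sufficiently large absolute constant. Choosing the $\tau_i$ amounts to choosing a positive $a_0$.

**Corollary 3.2 (Adam learns sparse targets).** *Suppose that Assumptions A–C hold, $d\ge C$, $k\le d/2$ and $n\ge Ck\log d$. With the parameters of Theorem 3.1, each bound below holds with probability at least $0.9$.*

***Case 1: Logarithmic width.*** *Take $M=\ell+1$, $\tau_i=\lambda(1+i/\ell)$ for $i\le\ell$, and $\tau_M=1/\lambda$. Then*

$$\mathrm{Risk}(\hat f)\le C\,\frac{k\log d}{n}.$$

*For fixed $\beta_1,\beta_2,\epsilon$, both $T$ and $\gamma_1$ are polynomial in $d$ and $n$.*

***Case 2: Gaussian output weights.*** *Let $n\le d$ and $M=4\ell+\lceil n^{2/3}\rceil$. Draw the entries of $a_0$ independently from $N\big(0,\epsilon^2/((1-\beta_2)\lambda^2)\big)$. Then*

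$$\mathrm{Risk}(\hat f)\le C\Big(\frac{k\log d}{n}+n^{-1/3}\Big).$$

***Case 3: Constant width.*** *Let $k=1$, fix $M\ge2$, and take $\tau_i=i$. There is a constant $C_M$ such that, for $d\ge C_M$,*

$$\mathrm{Risk}(\hat f)\le C_M\Big(\frac{\log d}{n}+d\Big(\frac{\log d}{n}\Big)^M\Big).$$

The next theorem shows that no individual neuron achieves such a gain in one pass. It makes no assumption on the labels.

**Theorem 3.3.** *Suppose that Assumptions A and C hold with $s>0$, along with Conditions 1 and 2. Fix an orthogonal projection $\Pi$ of rank $k$ and a number $p\in(0,1)$. Put*

$$
\Gamma=\sum_t\gamma_t,\qquad\Lambda=\log\Big(e+\frac{nd}{p}\Big(1+\frac D\epsilon\Big)\Big(1+\frac\Gamma s\Big)\Big).
$$

*With probability at least $1-p$, simultaneously for all sequences $(\delta_t)$ satisfying Condition 3, the neuron generated by (1) and (2) obeys*

$$\|\Pi w_T\|^2\le C\Lambda^5\,\frac{n+k}{d}\,\|w_T\|^2.$$

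Because the statement is simultaneous, $\delta_t$ may depend on the data and the rest of the network in any way.

**Corollary 3.4 (The barrier in one pass).** *In this setting, fix a unit target $\theta$ and an input layer with $M$ neurons. Define $\Lambda$ with $p/M$ in place of $p$, and let $\rho^2=C\Lambda^5n/d$. Outside an event of probability $p$, if all neurons satisfy Condition 3, their final weights $w_1,\dots,w_M$ have the following properties.*

1. *Every predictor of the form $\psi(\langle w_i,x\rangle)$ has risk at least $1-\rho^2$.*
2. *Every predictor $\sum_ia_i\varphi(\langle w_i,x\rangle+b_i)$ with $1$-Lipschitz $\varphi$ has risk at least $\big(1-\rho\sum_i|a_i|\|w_i\|\big)_+^2$.*

Finally, a wider layer encodes the entire coordinate system after one step.

**Proposition 3.5.** *Let $M=2d$ and $W_0=0$, and let $a_0$ have distinct positive entries. Take the first step of Algorithm 1 on one Gaussian input with any nonzero label. There is a map $\mathcal D:\mathbb R^{2d}\to\mathbb R^d$, independent of that example, with the following property. Almost surely, there is a signed permutation matrix $O$ such that $\mathcal D(W_1x)=Ox$ for every $x$ with no zero coordinate.*

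These results lead to four observations.

**Finding 1.** Changing the optimizer can reduce the sample complexity exponentially. For one relevant coordinate, Adam reaches any fixed accuracy with $O(\log d)$ examples. Gradient descent needs $\Omega(d)$ examples under the same initialization, with any width, schedule and number of passes. At width two, $O(\sqrt d\log d)$ examples suffice for Adam. At a constant noise level, Case 1 has the same rate as the Lasso.

**Finding 2.** In one pass, a gain must come from cancellation between neurons. If the ratios in $\Lambda$ are polynomial in $d$, then $\Lambda=O(\log d)$. Corollary 3.4 then shows that an accurate two-layer network has $\sum_i|a_i|\|w_i\|=\tilde\Omega(\sqrt{d/n})$. This is consistent with the unfavorable single-neuron trajectories reported by Warmuth et al. (2025).

**Finding 3.** The magnitude factor is what makes the construction work. From $W_0=0$, one step of gradient descent or of pure sign descent produces a matrix of rank one. One step of Adam produces rank $M$. Any $\epsilon>0$ will do, since the scale of $a_0$ compensates for it.

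**Finding 4.** Li et al. (2021) prove that every rotation-invariant learner needs $\Omega(d^2)$ Gaussian examples for the target $\mathrm{Sign}(\sum_{j\le d/2}x_j^2-\sum_{j>d/2}x_j^2)$. This covers an input layer trained by gradient descent followed by any procedure that sees inputs only through $Wx$ (Warmuth et al., 2021, Section 2). The target is a halfspace in the squared coordinates of $\mathcal D(W_1x)$. By the VC bound, such a procedure needs only $O(d)$ examples after one Adam step.

## 4 Proof Sketch

For the upper bound, the starting point is the identity

$$
u_i\circ u_j=\frac{\tau_ju_j-\tau_iu_i}{\tau_j-\tau_i}\qquad(i\ne j).\tag{4}
$$

Products of distinct magnitudes are thus linear combinations of magnitudes. A linear output layer can implement every polynomial in $\mathcal P$.

Now regard $u_1^{(j)},\dots,u_\ell^{(j)}$ as the biases of independent coins. The probability that three quarters of them land heads is multi-affine. It is at most $1/d$ when $|G^{(j)}|\le\lambda$, and it approaches one as $|G^{(j)}|/\lambda$ grows. The row space of $W_1$ therefore contains a thresholded version of $G$, which is close to $\theta$.

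To find this vector, we use the bound $R$ on the magnitudes. After a large first step, all later steps change $W$ by only a small relative amount. Meanwhile, $a$ performs sign-like descent on an $M$-dimensional least-squares problem.

For the lower bound, first fix $(\delta_t)$. We regroup the updates of one coordinate by the gradient that produced them:

$$
\sum_t\gamma_t\frac{m_t}{\sqrt{v_t}+\epsilon}=\sum_r\mathrm{Sign}(g_r)\,U_r,\qquad
U_r=(1-\beta_1)|g_r|\sum_{t\ge r}\frac{\beta_1^{t-r}\gamma_t}{\sqrt{v_t}+\epsilon}.\tag{5}
$$

The $U_r$ depend only on the absolute gradients, and the signs are independent fair coins. Different coordinates are independent and identically distributed. Peng et al. (2025) assume this last property for the magnitudes; here it holds exactly because $(\delta_t)$ is fixed.

We show that (5) is sub-Gaussian at one scale and, with constant probability, at least as large as a second scale. The two scales differ by logarithmic factors. Finally, $(\delta_t)$ has only $n$ degrees of freedom, so a covering argument makes the conclusion simultaneous over all sequences.

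## 5 Conclusion

The $\Omega(d)$ barrier for sparse targets does not extend from gradient descent to Adam. A fully connected linear network of logarithmic width is enough to break it. In one pass, the barrier still holds for each neuron separately, up to logarithmic factors. The sign-and-magnitude factorization accounts for both facts.

# Appendix

**Limitations.** The upper bound uses a tuned output-layer scale and a very large first step. It shows what Adam can do and is not proposed as a practical method. Its running time is quantified only in Case 1, and $s_0$ is not quantified. The lower bound concerns individual neurons, Gaussian inputs and one pass; the multi-pass single-neuron case is not settled here. The decoder in Proposition 3.5 is designed by hand.

## A Related Work

**Lower bounds from symmetry.** This line of work begins with Ng (2004) and Warmuth and Vishwanathan (2005). Abbe and Boix-Adserà (2022) develop it for general symmetry groups. The closest papers are Warmuth et al. (2021, 2025) and Li et al. (2021). The ways around the barrier in those works include $\ell_1$ penalties, multiplicative updates, feature reweighting, and sparse or convolutional input layers. We keep the input layer fully connected and use Adam.

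**Basis dependence of Adam.** Zhang, Maes et al. (2024), DePavia et al. (2025) and Singh (2026) show that rotations change Adam's performance or implicit bias. Our question is whether this dependence changes the sample complexity of sparse learning.

**Techniques.** The separation of Adam into sign and magnitude goes back to Balles and Hennig (2018). We use the form in Peng et al. (2025), including their bound in Lemma B.1(i). One large step followed by output-layer fitting is the protocol of Ba et al. (2022) and Damian et al. (2022). Thresholding empirical coefficients is classical (Donoho and Johnstone, 1994; Fan and Lv, 2008). The lower bound follows the small-ball approach of Mendelson (2015). Its logarithmic potential is related to the one in Défossez et al. (2022). Proposition 3.5 uses the classical uniqueness of rational interpolation.

## B Theoretical Analysis

### B.1 Proof of Proposition 2.1

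By rotation invariance, the expected risk is the same for every unit $\theta$. We may therefore draw $\theta$ uniformly from the sphere. Let $\theta_\perp$ be its component orthogonal to the training inputs. Given the data and the other component, the law of $\theta_\perp$ is symmetric. Averaging the risk over $\pm\theta_\perp$ gives at least $\|\theta_\perp\|^2$, whose expectation is $1-n/d$. ∎

### B.2 Useful Lemmas

**Lemma B.1.** *For any scalar sequence $(g_t)$, the moments in (1) satisfy*

*(i) $|m_t|\le R\sqrt{v_t}$;*

*(ii) for all $\alpha_t\ge0$,*
$$\sum_rg_r^2\Big((1-\beta_1)\sum_{t\ge r}\beta_1^{t-r}\alpha_t\Big)^2\le R^2\sum_t\alpha_t^2v_t.$$

**Proof.** For any numbers $z_i$, Cauchy–Schwarz gives

$$\Big(\sum_{i\ge0}\beta_1^iz_i\Big)^2\le\frac1{1-\beta_1^2/\beta_2}\sum_{i\ge0}\beta_2^iz_i^2.$$

For (i), take $z_i=g_{t-i}$. For (ii), take $z_i=\alpha_{r+i}$, multiply by $(1-\beta_1)^2g_r^2$, and sum over $r$. In both cases use $\sum_{r\le t}\beta_2^{t-r}g_r^2=v_t/(1-\beta_2)$. ∎

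**Lemma B.2.** *If the $\tau_i$ are distinct, the row space of $\Phi$ is $\{\mathrm{Sign}(G)\circ P(u_1,\dots,u_M):P\in\mathcal P\}$.*

**Proof.** For $z\ge0$,

$$\frac{\tau_jz}{z+\tau_j}-\frac{\tau_iz}{z+\tau_i}=\frac{(\tau_j-\tau_i)z^2}{(z+\tau_i)(z+\tau_j)},$$

which proves (4). Thus a product of $r\ge2$ distinct magnitudes is a linear combination of two products of $r-1$ distinct magnitudes. By induction, every $P(u_1,\dots,u_M)$ is in the span of the $u_i$. Linear polynomials give the reverse inclusion. ∎

**Lemma B.3.** *Suppose that $\theta$ is a $k$-sparse unit vector, $\|G-\theta\|_\infty\le\lambda$ and $k\lambda^2\le1$. If $M>\ell$ and $\tau_1,\dots,\tau_\ell\in[\lambda,2\lambda]$, then some $P\in\mathcal P$ satisfies*

$$\|\mathrm{Sign}(G)\circ P(u_1,\dots,u_M)-\theta\|^2\le C(k\lambda^2+\tau_M^{-2}).$$

**Proof.** Let $q(u_1,\dots,u_\ell)$ be the probability of at least $3\ell/4$ successes in independent trials with success probabilities $u_1,\dots,u_\ell$. It is multi-affine, so $P=\tau_Mu_Mq$ belongs to $\mathcal P$. Fix a coordinate $j$ and put $z=|G^{(j)}|$. In this coordinate,

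$$0\le z-\tau_Mu_M\le z^2/\tau_M.$$

If $\theta^{(j)}=0$, then $z\le\lambda$ and $u_i\le1/2$ for $i\le\ell$. Hoeffding's inequality gives $q\le e^{-\ell/8}\le1/d$, so $|P|\le\lambda/d$. These coordinates contribute at most $\lambda^2/d$ in total.

For any $z>0$, each trial fails with probability at most $2\lambda/z$. Markov's inequality gives $1-q\le8\lambda/z$. Consequently,

$$|\mathrm{Sign}(G^{(j)})P-\theta^{(j)}|\le z^2/\tau_M+9\lambda,$$

and this also holds at $z=0$. On the support of $\theta$ we have $z\le2$ and $\sum z^2\le2+2k\lambda^2\le4$. Hence $\sum z^4\le16$. Squaring and summing proves the claim. ∎

**Lemma B.4.** *Run Algorithm 1 from $W_0=0$. Put $A=X'\Phi^\top/\sqrt n$ and $b=y'/\sqrt n$. Suppose that $N\ge2$ bounds each of*

$$d,\quad M,\quad\epsilon,\quad\|a_0\|,\quad\|X'\|/\sqrt n,\quad\|b\|,\quad1/\sigma_{\min}(A).\tag{6}$$

*Let $c_*$ minimize $\|Ac-b\|$. If $\eta\ge N^C$, $\gamma=\eta^{-2}$ and $T=1+\lceil(12RN^5+1)/\gamma\rceil$, then*

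$$\|W_T^\top a_T-\Phi^\top c_*\|\le N^C/\eta.$$

**Proof.** Renumber the steps on the second batch as $t=1,\dots,T'$, where $T'=T-1$. They start from $(\eta\Phi,a_0)$, with zero moments in the coordinates of $a$. Write $K$ for quantities bounded by $N^C$.

*The input layer barely moves.* By Lemma B.1(i), every parameter moves by at most $R\gamma$ per step. Also $\gamma T'\le K$. Thus $\Phi_t=W_t/\eta$ and $A_t=X'\Phi_t^\top/\sqrt n$ satisfy

$$\|\Phi_t-\Phi\|+\|A_t-A\|\le K/\eta,\qquad\|A_t-A_{t-1}\|\le K\gamma,\qquad\|a_t\|\le K.$$

Divide the gradients in $a$ by $\eta^2$ and replace $\epsilon$ by $\epsilon\gamma$. The updates of $a$ do not change, and the rescaled gradient is

$$g_t=A_{t-1}^\top(A_{t-1}a_{t-1}-b/\eta).$$

Put $e_t=a_t-c_*/\eta$. Since $A^\top b=A^\top Ac_*$ and $\|c_*\|\le N^2$,

$$
\|g_t\|\le K,\qquad\|g_{t+1}-g_t\|\le K\gamma,\qquad
\|g_t-A^\top Ae_{t-1}\|\le\frac K\eta\|e_{t-1}\|+K\gamma.\tag{7}
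$$

*The output layer performs sign-like descent.* Work in one coordinate, and compare $(g_r)_{r\le t}$ with the constant sequence $g_t$. By (7), $|g_r-g_t|\le K\gamma(t-r)$. The triangle inequality for the weighted sum $m_t$ and the weighted norm $\sqrt{v_t}$ gives

$$|m_t-g_t|\le K(\gamma+\beta_1^t),\qquad\big|\sqrt{v_t}-|g_t|\big|\le K(\gamma+\beta_2^t).$$

Both are at most $K\gamma$ for $t>t_0=\lceil C\log\eta\rceil$. Let $r_t=m_t/(\sqrt{v_t}+\epsilon\gamma)$. Since $|r_t|\le R$, for such $t$ we have

$$g_tr_t=\mathrm{Sign}(g_t)\big[m_t+(|g_t|-\sqrt{v_t}-\epsilon\gamma)r_t\big]\ge|g_t|-K\gamma.$$

Return to vectors and set $z_t=\|Ae_t\|$. Then $\|A^\top Ae_t\|\ge z_t/N$ and $\|e_t\|\le Nz_t$. Summing the last display over coordinates and using (7), we obtain for $\eta\ge N^C$ that

$$\langle A^\top Ae_{t-1},r_t\rangle\ge\frac{z_{t-1}}{2N}-K\gamma.$$

Since $e_t=e_{t-1}-\gamma r_t$, there is $K_1\le N^C$ with

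$$z_t^2\le z_{t-1}^2-\gamma z_{t-1}/N+K_1\gamma^2\qquad(t>t_0).$$

If $z_{t-1}\ge2NK_1\gamma$, this gives $z_t\le z_{t-1}-\gamma/(4N)$. Otherwise it gives $z_t\le K_2\gamma$, where $K_2=2NK_1+\sqrt{K_1}$. By induction,

$$z_{T'}\le\max\Big\{K_2\gamma,\ z_{t_0}-\frac{(T'-t_0)\gamma}{4N}\Big\}.$$

For $\eta\ge N^C$ we have $\gamma t_0\le1$. As $\|A\|\le N\sqrt{Md}\le N^2$,

$$z_{t_0}\le N^2\big(\|a_0\|+R\sqrt M+\|c_*\|\big)\le3RN^4.$$

The choice of $T$ therefore gives $z_{T'}\le K_2\gamma$, and so $\|\eta a_{T'}-c_*\|\le K/\eta$. The conclusion follows from $W_{T'}^\top a_{T'}=\Phi_{T'}^\top(\eta a_{T'})$. ∎

For the last two lemmas, work in the setting of Theorem 3.3 and fix a deterministic sequence $(\delta_t)$ satisfying Condition 3. Define

$$
V_t=(1-\beta_2)\sum_{r\le t}\beta_2^{t-r}\|\delta_r\|^2,\qquad Y_t=V_t+\epsilon^2,
$$
$$
S^2=\sum_t\gamma_t^2\frac{V_t}{Y_t},\qquad Q^2=\sum_t\gamma_t^2\frac{\|\delta_t\|^2}{Y_t}.
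$$

**Lemma B.5.** *$S^2\le C\Lambda^4Q^2$.*

**Proof.** Let $\Lambda_0=\log(1+D^2/\epsilon^2)$ and $H=(1+\Lambda_0)/(1-\beta_2)\le C\Lambda$. For $0\le z\le\Lambda_0$,

$$z/(1+\Lambda_0)\le1-e^{-z}\le z.\tag{8}$$

Put $L_t=\log(Y_t/\epsilon^2)$ and $Z_t=\beta_2V_{t-1}+\epsilon^2$. The numbers $L_t$, $\log(Y_{t-1}/Z_t)$ and $\log(Y_t/Z_t)$ lie in $[0,\Lambda_0]$. By (8),

$$
\log\frac{Y_{t-1}}{Z_t}\ge1-\frac{Z_t}{Y_{t-1}}=(1-\beta_2)(1-e^{-L_{t-1}})\ge\frac{L_{t-1}}H,
$$
$$
\log\frac{Y_t}{Z_t}\le(1+\Lambda_0)\Big(1-\frac{Z_t}{Y_t}\Big)\le H\frac{\|\delta_t\|^2}{Y_t}.
$$

Hence $L_t\le(1-1/H)L_{t-1}+H\|\delta_t\|^2/Y_t$, with $L_0=0$. Also $V_t/Y_t=1-e^{-L_t}\le L_t$. Condition 2 gives $\gamma_{r+i}\le(1+i)\gamma_r$. Unrolling the recursion yields

$$S^2\le HQ^2\sum_{i\ge0}(1+i)^2(1-1/H)^i\le2H^4Q^2.\qquad∎$$

**Lemma B.6.** *Let $\omega^2=s^2+Q^2$. The coordinates of $w_T$ are independent and identically distributed. For every real $\zeta$,*

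$$
\mathbb E\,e^{\zeta w_T^{(j)}}\le e^{C\Lambda^4\omega^2\zeta^2},\qquad
\Pr\big(|w_T^{(j)}|\ge c\,\omega\big)\ge\frac1{16}.
$$

**Proof.** Each coordinate is the same function of its initial weight and its own column of the data. This proves the first assertion.

Fix a coordinate. By Condition 1, the variables $g_t\sim N(0,\|\delta_t\|^2)$ are independent. Given their absolute values, (5) is a Rademacher sum with fixed coefficients $U_r$.

*Upper tail.* Let $I=\{t:V_t\ge\epsilon^2\}$. Split $U_r=U_r'+U_r''$ according to whether $t\in I$ or $t\notin I$. Let $\xi'$ and $\xi''$ be the corresponding Rademacher sums.

Lemma B.1(ii), with $\alpha_t=\gamma_t\mathbf 1_{t\in I}/(\sqrt{v_t}+\epsilon)$, gives

$$\sum_r(U_r')^2\le R^2\sum_{t\in I}\gamma_t^2\le2R^2S^2.$$

Thus $\mathbb Ee^{\zeta\xi'}\le e^{\zeta^2R^2S^2}$. Next, $U_r''\le\kappa_r|g_r|$ for the deterministic numbers

$$\kappa_r=(1-\beta_1)\sum_{t\ge r,\ t\notin I}\beta_1^{t-r}\gamma_t/\epsilon.$$

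Applying Lemma B.1(ii) to the sequence $(\|\delta_r\|)$ gives

$$\sum_r\kappa_r^2\|\delta_r\|^2\le R^2\sum_{t\notin I}\gamma_t^2V_t/\epsilon^2\le2R^2S^2.$$

It follows that

$$\mathbb Ee^{\zeta\xi''}=\mathbb E\prod_r\cosh(\zeta U_r'')\le\prod_r\mathbb E\cosh(\zeta\kappa_rg_r)\le e^{\zeta^2R^2S^2}.$$

By Cauchy–Schwarz, $\mathbb Ee^{\zeta(\xi'+\xi'')}\le e^{4\zeta^2R^2S^2}$. The independent initial weight contributes a factor $e^{\zeta^2s^2/2}$. Lemma B.5 now gives the first inequality.

*Small-ball bound.* For $r\ge1$, let

$$E_r=\{|g_r|\ge\|\delta_r\|/2,\ v_r\le9V_r\},\qquad h_r=\gamma_r^2\|\delta_r\|^2/Y_r.$$

Since $\mathbb Ev_r=V_r$, we have $\Pr(E_r)\ge0.617-1/9>1/2$. On $E_r$, keeping only $t=r$ in (5) gives $U_r^2\ge(1-\beta_1)^2h_r/40$. Both statements also hold for

$$U_0=|w_0^{(j)}|,\qquad E_0=\{U_0\ge s/2\},\qquad h_0=s^2.$$

The variable $\sum_{r\ge0}h_r\mathbf 1_{E_r}$ lies in $[0,\omega^2]$ and has mean at least $\omega^2/2$. It is therefore at least $\omega^2/4$ with probability at least $1/3$. On that event, $\sum_{r\ge0}U_r^2\ge(1-\beta_1)^2\omega^2/160$.

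Given all absolute values, $w_T^{(j)}$ is a Rademacher sum with coefficients $U_0,\dots,U_T$. Its fourth moment is at most three times its squared variance. By Paley–Zygmund, its square is at least $\frac14\sum_rU_r^2$ with probability at least $3/16$. Multiplying the two probabilities finishes the proof. ∎

### B.3 Proof of Theorem 3.1

First take $s=0$. Given $y$, the coordinates of $G$ outside the support of $\theta$ are independent $N(0,\|y\|^2/n^2)$ variables. Choose $M$ of them, with absolute values $z_1,\dots,z_M$. The corresponding columns of $\Phi$ form the matrix

$$
\mathrm{diag}(\pm1)\;\mathcal C\;\mathrm{diag}(\pm z_j),\qquad\mathcal C_{ij}=\frac1{\tau_i+z_j}.\tag{9}
$$

The $z_j$ are almost surely distinct and positive, so the Cauchy determinant formula shows that (9) is invertible. Its law does not depend on $\theta$, because $\|y\|^2\sim(1+\sigma^2)\chi_n^2$.

Let $B\in\mathbb R^{d\times M}$ be an orthonormal basis of the row space of $\Phi$. Given the first batch and $a_0$, the matrix $X'B$ is standard Gaussian, and

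$$\sigma_{\min}(A)\ge\sigma_{\min}(X'B/\sqrt n)\,\sigma_{\min}(\Phi).\tag{10}$$

Thus each quantity in (6) is bounded by a finite random variable whose law does not depend on $\theta$. Choose a deterministic $N$ that bounds all of them with probability at least $0.98$. Apply Lemma B.4 with $\eta=N^C\sqrt n$. On this event,

$$\|W_T^\top a_T-\Phi^\top c_*\|\le n^{-1/2}.\tag{11}$$

The vector $\Phi^\top c_*$ is the least-squares estimator on the row space of $\Phi$. Write $\theta=\theta_\parallel+\theta_\perp$ relative to that space. The residual $y'-X'\theta_\parallel$ is Gaussian and independent of $X'B$, with variance $\|\theta_\perp\|^2+\sigma^2\le2$ per entry. The inverse Wishart mean gives

$$\mathbb E\|\Phi^\top c_*-\theta_\parallel\|^2\le\frac{2M}{n-M-1}\le\frac{4M}n.$$

By Markov's inequality, with probability at least $0.99$,

$$\|\Phi^\top c_*-\theta\|^2\le\|\theta_\perp\|^2+400M/n.$$

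By Lemma B.2, $\|\theta_\perp\|^2$ is the minimum in the theorem. Since $\mathrm{Risk}(\hat f)=\|W_T^\top a_T-\theta\|^2$, combining this with (11) proves the bound for $s=0$, with probability at least $0.97$.

For $s>0$, write $W_0=sZ$ with $Z$ standard Gaussian. Since $\epsilon>0$ and $T$ is fixed, the output is continuous in $s$, $\theta$, $Z$, $a_0$, the inputs and the label noise. Restrict the last four to a compact set of probability at least $0.99$. By uniform continuity, there is $s_0>0$ such that $s\le s_0$ changes $W_T^\top a_T$ by at most $n^{-1/2}$, for every unit $\theta$. This only doubles the right side of (11). ∎

### B.4 Proof of Corollary 3.2

Each $G^{(j)}-\theta^{(j)}$ is an average of $n$ independent centered variables with bounded sub-exponential norm. Bernstein's inequality and a union bound give $\|G-\theta\|_\infty\le\lambda$ with probability at least $0.99$. The assumption on $n$ ensures $k\lambda^2\le1/16$. In all three cases, $M\le\min(n/4,d-k)$.

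**Case 1.** The risk bound follows from Theorem 3.1 and Lemma B.3. For the polynomial bounds on $T$ and $\gamma_1$, it suffices to show that $N$ can be polynomial in $d$ and $n$. The norms in (6) have polynomial bounds by Markov's inequality and the definition of $a_0$. Moreover, $\sigma_{\min}(X'B/\sqrt n)\ge1/4$ with probability at least $1-e^{-n/32}$. By (10), only $\sigma_{\min}(\Phi)$ remains.

With probability tending to one as $d\to\infty$, we have $1/2\le\|y\|/\sqrt n\le2$. Condition on such a $y$, and set

$$h=\frac1{4M}\sqrt{\frac{\log d}n},\qquad J_j=[(2j-1)h,\,2jh]\quad(1\le j\le M).$$

For each coordinate of $G$ outside the support, these intervals lie within $\sqrt{\log d}$ standard deviations of zero. Its absolute value therefore lands in a given $J_j$ with probability at least $c/\sqrt{d\log d}$. There are at least $d/2$ such coordinates, and they are independent. With probability tending to one, we can thus choose $z_j\in J_j$ for every $j$ in (9).

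The inverse of a Cauchy matrix satisfies (Schechter, 1959)

$$
|(\mathcal C^{-1})_{ji}|=
\frac{\prod_{l\ne j}(\tau_i+z_l)}{\prod_{l\ne i}|\tau_i-\tau_l|}\cdot
\frac{\prod_l(\tau_l+z_j)}{\prod_{l\ne j}|z_j-z_l|}.
$$

We have $h\le z_j\le\lambda$ and $|z_j-z_l|\ge h|j-l|$. Hence

$$\prod_{l\ne j}|z_j-z_l|\ge h^\ell(j-1)!\,(M-j)!\ge(h\ell/2e)^\ell\ge(c\lambda)^\ell.$$

The second numerator is at most $2\tau_M(3\lambda)^\ell$, so the second fraction is at most $C^\ell/\lambda$.

For $i\le\ell$, the first numerator is at most $(3\lambda)^\ell$. Its denominator is at least

$$(\lambda/\ell)^{\ell-1}(i-1)!\,(\ell-i)!\,\tau_M/2\ge(c\lambda)^\ell.$$

For $i=M$, the first fraction is at most $(2\tau_M)^\ell/(\tau_M/2)^\ell$. In both cases it is at most $C^\ell$. Since $\ell=O(\log d)$,

$$\sigma_{\min}(\Phi)\ge\frac{h\lambda}{MC^\ell}\ge\frac1{n\,d^{C}}.$$

**Case 2.** Here $\tau_i=\lambda/|\xi_i|$ for independent standard Gaussians $\xi_i$. Each $\tau_i$ lies in $[\lambda,2\lambda]$ with probability greater than $0.29$. Since $M\ge4\ell$, at least $\ell$ of them do so with probability at least $0.99$, for large $d$.

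Also $\min_i|\xi_i|\le C/M$ with probability at least $0.99$. On that event, $\max_i\tau_i\ge cM\lambda\ge cn^{1/6}>2\lambda$. Relabel the neurons, and apply Lemma B.3 and Theorem 3.1.

**Case 3.** Take $P=\prod_{i\le M}(1+\tau_i)u_i$. Outside the support, each factor is at most $2\lambda$. On the support, $G^{(j)}$ has the correct sign and $z=|G^{(j)}|$ satisfies $|z-1|\le\lambda$. There,

$$|(1+\tau_i)u_i-1|=\frac{\tau_i|z-1|}{z+\tau_i}\le\lambda.$$

The squared approximation error is therefore at most $4^M\lambda^2+d(2\lambda)^{2M}$. Apply Theorem 3.1. ∎

### B.5 Proof of Theorem 3.3

We may assume $d\ge C'n\Lambda$ for a large constant $C'$. Otherwise the claim is trivial after enlarging $C$. Regard $\delta=(\delta_t)$ as a vector in $\mathbb R^n$, and write $w(\delta)$ and $\omega(\delta)$ for $w_T$ and $\omega$.

*A fixed sequence.* By Lemma B.6 and Chernoff's inequality, at least $d/32$ coordinates have absolute value at least $c\,\omega(\delta)$, except with probability $e^{-d/128}$. Thus

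$$\|w(\delta)\|\ge c\,\omega(\delta)\sqrt d.\tag{12}$$

The coordinates are independent, so the exponential-moment bound in Lemma B.6 also holds for $\langle e,w(\delta)\rangle$, for every unit vector $e$. Take a $1/2$-net of the unit sphere in the range of $\Pi$, of size at most $5^k$. For every $z>0$, except with probability $5^ke^{-z}$,

$$\|\Pi w(\delta)\|\le C\Lambda^2\omega(\delta)\sqrt z.\tag{13}$$

*Continuity.* Suppose that two scalar gradient sequences differ by at most $\Delta$ at every step. Then their values of $m_t$ differ by at most $\Delta$, and so do their values of $\sqrt{v_t}$. By Lemma B.1(i), their update directions differ by at most $(1+R)\Delta/\epsilon$.

Let $X$ be the full $n\times d$ input matrix. Applying this estimate to each column gives

$$\|w(\delta)-w(\delta')\|\le\frac{(1+R)\Gamma}{\epsilon}\|X\|_F\,\|\delta-\delta'\|.$$

Except with probability $e^{-nd/2}$, we have $\|X\|_F\le2\sqrt{nd}$. On that event,

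$$\|\delta-\delta'\|\le r:=\frac{s\epsilon}{2(1+R)\Gamma\sqrt{nd}}\quad\Longrightarrow\quad\|w(\delta)-w(\delta')\|\le s.$$

*All sequences.* The set defined by Condition 3 lies in a ball of radius $D\sqrt T$, and $T\le n$. It therefore contains a deterministic $r$-net of size at most

$$(1+2D\sqrt T/r)^n\le e^{Cn\Lambda}.$$

Take $z=C(n\Lambda+k)$ with $C$ large. Since $d\ge C'n\Lambda$, a union bound shows that, with probability at least $1-e^{-\Lambda}\ge1-p$, the bound on $\|X\|_F$ holds and (12) and (13) hold at every net point.

For any admissible $\delta$, choose a net point $\delta'$ within distance $r$. Since $s\le\omega(\delta')$ and $d\ge C'$,

$$
\|\Pi w(\delta)\|\le C\Lambda^2\omega(\delta')\sqrt{n\Lambda+k},\qquad
\|w(\delta)\|\ge c\,\omega(\delta')\sqrt d.
$$

Dividing and squaring proves the theorem. ∎

### B.6 Proof of Corollary 3.4

Apply Theorem 3.3 with $\Pi=\theta\theta^\top$ to each neuron. A union bound gives $|\langle\theta,w_i\rangle|\le\rho\|w_i\|$ for all $i$.

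For a fresh input $x$, the conditional variance of $\langle\theta,x\rangle$ given $\langle w_i,x\rangle$ is at least $1-\rho^2$. This proves the first claim. For the second, Cauchy–Schwarz and Gaussian integration by parts give

$$
\sqrt{\mathrm{Risk}(f)}\ge1-\mathbb E[f(x)\langle\theta,x\rangle]
=1-\mathbb E\langle\theta,\nabla f(x)\rangle
\ge1-\rho\sum_i|a_i|\|w_i\|.\qquad∎
$$

### B.7 Proof of Proposition 3.5

Almost surely, the numbers $|G^{(j)}|$ are distinct and positive. By (3), the entries of $W_1x/\eta$ are the values at $\tau_1,\dots,\tau_{2d}$ of the rational function

$$\tau\longmapsto\sum_{j=1}^d\frac{G^{(j)}x^{(j)}}{\tau+|G^{(j)}|}.$$

The difference of two functions of this form has a numerator of degree at most $2d-1$. The $2d$ values therefore determine the function, without knowledge of $G$.

If $x$ has no zero coordinate, the function has exactly $d$ poles $-|G^{(j)}|$, with residues $G^{(j)}x^{(j)}$. Let $\mathcal D$ divide each residue by the absolute value of its pole, and list the results in increasing order of those absolute values. The output consists of the numbers $\mathrm{Sign}(G^{(j)})x^{(j)}$, in an order that depends only on $G$. It therefore equals $Ox$ for a signed permutation matrix $O$ determined by the training example. ∎
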